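# A Short Proof of the Consistency of the Default Bayes Factor for Several Population Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dablander, van den Bergh, Wagenmakers, and Ly proposed a Bayes factor for the equality of $K$ normal variances. Their main theorem states that it is model selection consistent and gives its large-sample expansion. We prove this theorem from one exact identity, which writes the Bayes factor as the exponential of half of Bartlett's statistic, times a ratio of gamma functions, times the mean of a bounded function of independent gamma variables. No hypergeometric functions, infinite series, or tail estimates are needed. We recover the rates and the constant of the original expansion. One claim has to be corrected: under the null, the remainder stated to be $O_P(n^{-1/2})$ converges in distribution to $\frac12\chi^2_{K-1}$. The other desiderata of the Bayes factor follow in a few lines each.

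## 1 Introduction

Comparing variances is a routine task, both as a check on the assumptions of other tests and as a question in its own right. The classical tool for normal data is the test of Bartlett (1937). Bayesian alternatives include the two-sample test of Jeffreys (1939) and the fractional Bayes factor of Böing-Messing and Mulder (2018). Dablander et al. (2024) extended Jeffreys's construction to $K$ groups by giving the relative precisions a Dirichlet prior.

Their main result, Theorem 3.4, describes this Bayes factor in large samples.[^1] Its proof expands a Lauricella function in a multivariate Taylor series, and controls the terms of every order by a Pfaff transform, a limit lemma for Lauricella series, and the Chu–Vandermonde identity. Expansions of the same general shape are known for regular models through Laplace's method (Kass & Vaidyanathan, 1992; Dawid, 2011; see Chib & Kuffner, 2016, for a review). Taking that route here requires a Hessian determinant and a tail bound that is uniform in the data, for a default prior density that is unbounded.

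Our proof rests on the observation that, in terms of the original precisions, the prior is a *bounded* smooth function times $\prod_j d\tau_j/\tau_j$. Under this product measure the groups decouple into gamma integrals, and the bounded function can be averaged using only a mean and a variance.

The individual devices are not new. Writing a marginal likelihood as that of a convenient prior times a posterior mean is a familiar computational technique (e.g., Bayarri & García-Donato, 2008; compare Verdinelli & Wasserman, 1995). The same gamma integrals occur in Böing-Messing and Mulder (2018). For other priors, Ormerod et al. (2017) combine exact integration with Stirling's formula to obtain penalized likelihood ratios. Our averaging lemma is a second-order form of Bernstein's approximation argument (Feller, 1971, Section VII.1). What we add is their combination into a short proof for this Bayes factor, together with the corrected remainder.

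Section 2 gives the setup and the identity. Section 3 states the properties of the Bayes factor, and Section 4 concludes. The proofs are in the appendix. The whole proof of the main theorem consists of Appendices A and B.2.

[^1]: Theorem numbers and statements attributed to Dablander et al. refer to the revised text of arXiv:2003.06278, whose Section 3 contains five theorems. We have not compared its wording with the journal version.

## 2 Default Bayes Factor for $K$ Groups

### 2.1 Notation and Problem Setup

Let $K\ge2$, and let $Y_{ji}\sim\mathcal N(\mu_j,\sigma_j^2)$ be independent for $i\le n_j$ and $j\le K$. Write $\tau_j=\sigma_j^{-2}$ for the precisions and $s_j^2$ for the unbiased sample variances, which we take to be positive. Put
$$a_j=\tfrac12(n_j-1),\qquad b_j=a_js_j^2,$$
with $b_j=0$ if $n_j=1$. A subscript $+$ denotes the sum over all $K$ groups, and $\mathcal B(\boldsymbol u)=\prod_j\Gamma(u_j)/\Gamma(u_+)$.

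The means receive flat priors. Integrating them out leaves, up to a factor shared by both models, the likelihood
$$f(\boldsymbol\tau)=\prod_j\tau_j^{a_j}e^{-b_j\tau_j}.$$
Write $\boldsymbol\tau=t\boldsymbol\vartheta$ with $t=\tau_+$, and give $t$ the prior $dt/t$. Under $\mathcal H_0$ all $\vartheta_j$ equal $1/K$. Under $\mathcal H_1$ the vector $\boldsymbol\vartheta$ has the Dirichlet density $\pi(\boldsymbol\vartheta)=\mathcal B(\boldsymbol u)^{-1}\prod_j\vartheta_j^{u_j-1}$, with fixed $u_j>0$. The default is $u_j=1/2$. The marginal likelihoods are
$$m_1=\iint f(t\boldsymbol\vartheta)\,\frac{dt}{t}\,\pi(\boldsymbol\vartheta)\,d\boldsymbol\vartheta,\qquad m_0=\int f(t\boldsymbol 1)\,\frac{dt}{t}=\Gamma(a_+)\,b_+^{-a_+}.\tag{1}$$
Integrating over $t$ gives the Bayes factor of Dablander et al.,
$$\mathrm{BF}_{10}=\frac{m_1}{m_0}=\int\Big(\frac{b_+}{\langle\boldsymbol b,\boldsymbol\vartheta\rangle}\Big)^{a_+}\prod_j\vartheta_j^{a_j}\;\pi(\boldsymbol\vartheta)\,d\boldsymbol\vartheta.\tag{2}$$
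If every $n_j=1$, we follow their convention that the integrand in (2) is $\pi(\boldsymbol\vartheta)$.

### 2.2 The Bayes Factor as a Gamma Average

Let $s_p^2=b_+/a_+$ be the pooled variance, and define
$$\Lambda=\sum_ja_j\log\frac{s_p^2}{s_j^2},\qquad F(\boldsymbol\tau)=\prod_j\Big(\frac{\tau_j}{\tau_+}\Big)^{u_j}.$$
Thus $2\Lambda$ is Bartlett's statistic without its correction factor. The function $F$ is smooth on $(0,\infty)^K$ and satisfies $0<F\le1$. Products, quotients, and reciprocals of vectors are taken coordinatewise.

**Proposition 1 (Gamma representation).** Let all $n_j\ge2$, and let $Z_1,\dots,Z_K$ be independent gamma variables, where $Z_j$ has shape and rate $a_j$. For fixed data,
$$\mathrm{BF}_{10}=e^{\Lambda}\cdot\frac{\prod_j\Gamma(a_j)a_j^{-a_j}}{\Gamma(a_+)a_+^{-a_+}}\cdot\frac{\mathbb E\,F(\boldsymbol Z/\boldsymbol s^2)}{\mathcal B(\boldsymbol u)}.\tag{3}$$
Consequently, as $a_{\min}=\min_ja_j\to\infty$,
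$$\mathrm{BF}_{10}=e^{\Lambda}\,(2\pi)^{\frac{K-1}{2}}\Big(\frac{a_+}{\prod_ja_j}\Big)^{\frac12}\,\frac{F(1/\boldsymbol s^2)}{\mathcal B(\boldsymbol u)}\,\big(1+O(1/a_{\min})\big),\tag{4}$$
uniformly for $\boldsymbol s^2$ in compact subsets of $(0,\infty)^K$. ⋄

*Proof.* See Appendix A.

## 3 Properties of the Bayes Factor

The three subsections correspond to Theorems 3.1–3.3, Theorem 3.4, and Theorem 3.5 of Dablander et al. Their proofs are independent of one another.

### 3.1 Finite-Sample Properties

**Theorem 3.1 (Labelling invariance, predictive matching, information consistency).**

1. If $u_1=\dots=u_K$, then relabelling the groups does not change $\mathrm{BF}_{10}$.
2. If at most one group has $n_j\ge2$, then $\mathrm{BF}_{10}=1$.
3. Fix the sample sizes, with $n_K\ge2$ and $n_j\ge2$ for some $j<K$, and let $u_K\le1/2$. If $b_j/b_K\to0$ for all $j<K$, then $\mathrm{BF}_{10}\to\infty$. Any other group may take the role of group $K$. ⋄

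*Proof.* See Appendix B.1.

The limit in the third part covers the one taken in the original proof, where $s_K^2\to\infty$ and the other data are fixed.

### 3.2 Model Selection Consistency

As in Dablander et al., let $n_j=c_jn$ and $\sigma_j^2=\gamma_j\sigma_K^2$, where $c_j,\gamma_j>0$ are fixed and $c_K=\gamma_K=1$. Rounding $c_jn$ to an integer does not affect what follows. The null hypothesis is $\boldsymbol\gamma=\boldsymbol1$. Define
$$\Delta=c_+\log\frac{\langle\boldsymbol c,\boldsymbol\gamma\rangle}{c_+}-\sum_jc_j\log\gamma_j,\qquad C_0=\frac{(4\pi)^{\frac{K-1}{2}}\,c_+^{1/2}\,\prod_j\gamma_j^{-u_j}}{\mathcal B(\boldsymbol u)\,\prod_jc_j^{1/2}\,\big(\sum_j1/\gamma_j\big)^{u_+}}.$$
This is their constant $C_0$, because $c_+-\sum_{j<K}(c_j\gamma_j-1)/\gamma_j=\sum_j1/\gamma_j$.

**Theorem 3.2 (Model selection consistency).** Define $V(n)$ by
$$\mathrm{BF}_{10}=C_0\,n^{\frac{1-K}{2}}\Big(\frac{\langle\boldsymbol c,\boldsymbol\gamma\rangle}{c_+}\Big)^{\frac{c_+n}{2}}\Big(\prod_j\gamma_j^{-\frac{c_jn}{2}}\Big)\,e^{V(n)}.$$
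For every $\boldsymbol u\in(0,\infty)^K$, as $n\to\infty$,
$$V(n)=\Lambda-\tfrac n2\Delta+O_P(n^{-1/2}).\tag{5}$$

(a) Under the alternative, $\Delta>0$ and $V(n)=O_P(n^{1/2})$, so that
$$\log\mathrm{BF}_{10}=\log C_0+\tfrac{1-K}{2}\log n+\tfrac n2\Delta+O_P(n^{1/2}).$$

(b) Under the null, $\Delta=0$ and $2\Lambda\overset{d}{\to}\chi^2_{K-1}$, and
$$\log\mathrm{BF}_{10}=\tfrac{1-K}{2}\log\frac{n}{4\pi}+\tfrac12\log\frac{c_+}{\prod_jc_j}-u_+\log K-\log\mathcal B(\boldsymbol u)+\Lambda+O_P(n^{-1/2}).$$

In particular, $\mathrm{BF}_{01}=1/\mathrm{BF}_{10}$ tends to zero in probability at an exponential rate under the alternative, and $\mathrm{BF}_{10}$ does so at the rate $n^{(1-K)/2}$ under the null. ⋄

*Proof.* See Appendix B.2.

#### 3.2.1 Comparison with the Original Statement

Theorem 3.2 contains every assertion of the original theorem but one. Dablander et al. state that $V(n)=O_P(n^{-1/2})$ under the null, which is the display in (b) without $\Lambda$. That assertion is false, since (5) and (b) give $V(n)\overset{d}{\to}\frac12\chi^2_{K-1}$. The error $O_P(n^{-1/2})$ is correct once $\Lambda$ is included, and consistency and both rates are unaffected. A chi-squared term is also what the general theory predicts (Dawid, 2011).

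The term is lost in their treatment of the higher Taylor coefficients. A coefficient of order $l$ is a sum of terms of size $n^l$, each known up to a factor $1+O(1/n)$. The Chu–Vandermonde identity shows that the sum vanishes when these factors are dropped, but the dropped part can have size $n^{l-1}$. For $l=2$ it multiplies a squared fluctuation of size $1/n$, and so contributes at order one.

Some restriction on the relative sample sizes, such as $n_j=c_jn$, is necessary. Appendix B.2 ends with an example in which all $n_j\to\infty$ and consistency fails.

As a numerical check, consider their measurement precision example, with $n_1=n_2=990$, standard deviations $0.98$ and $0.89$, and $u_j=1/2$. Here $\Lambda\approx4.58$, and the leading term of (4) is $2.47$, the two-sided Bayes factor that they report.

### 3.3 Limit and Across-Sample Consistency

Now fix the data of the first $K-1$ groups and let $n_K\to\infty$. Let $f_*$ be the product of the first $K-1$ factors of $f$. For $\boldsymbol\vartheta\sim\pi$, the vector $\vec\xi=(\vartheta_j/\vartheta_K)_{j<K}$ has the inverse Dirichlet distribution. Put
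$$g_1(t)=\mathbb E\,f_*(t\vec\xi\,),\qquad g_0(t)=f_*(t\vec1\,),\qquad L(x)=\frac{g_1(1/x)}{g_0(1/x)}.$$
Then $L(\sigma_0^2)$ is the $(K-1)$-sample Bayes factor of Dablander et al. It compares the prior $\vec\tau=\vec\xi/\sigma_0^2$ with the hypothesis that all $K-1$ variances equal $\sigma_0^2$.

**Theorem 3.3 (Limit and across-sample consistency).** The function $L$ is smooth. If $s_K^2=\sigma_0^2+O_P(n_K^{-1/2})$ with $\sigma_0^2>0$, then
$$\mathrm{BF}_{10}=L(s_K^2)+O_P(n_K^{-1})=L(\sigma_0^2)+O_P(n_K^{-1/2}).$$
If group $K$ is normal with variance $\sigma_0^2$, then
$$\sqrt{n_K}\,\big(\mathrm{BF}_{10}-L(\sigma_0^2)\big)\overset{d}{\to}\mathcal N\big(0,\,2\sigma_0^4L'(\sigma_0^2)^2\big).\qquad\diamond$$

*Proof.* See Appendix B.3.

We leave the slope in the form $L'(\sigma_0^2)$ and do not use their expression for it in Tricomi functions.

## 4 Conclusion

Identity (3) separates the default Bayes factor into the evidence $e^\Lambda$, a penalty for dimension, and a bounded contribution from the prior. Its large-sample behavior can be read off from these three factors. The proof of Theorem 3.2 uses the Dirichlet form only through the boundedness, positivity, and smoothness of $\pi(\boldsymbol\vartheta)\prod_j\vartheta_j$. It therefore applies, with the corresponding constant, to any prior that has these properties. We have kept $K$ fixed and assumed normal data, and we have not treated the order-constrained or interval Bayes factors.

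## Appendix A. Derivation of the Gamma Representation

*Proof of Proposition 1.* The map $(t,\boldsymbol\vartheta)\mapsto\boldsymbol\tau=t\boldsymbol\vartheta$ has $d\boldsymbol\tau=t^{K-1}\,dt\,d\boldsymbol\vartheta$. Hence the prior under $\mathcal H_1$ is
$$\frac{dt}{t}\,\pi(\boldsymbol\vartheta)\,d\boldsymbol\vartheta=\frac{F(\boldsymbol\tau)}{\mathcal B(\boldsymbol u)}\prod_j\frac{d\tau_j}{\tau_j}.$$
The measure $\tau_j^{a_j}e^{-b_j\tau_j}\,d\tau_j/\tau_j$ is $\Gamma(a_j)b_j^{-a_j}$ times the law of $Z_j/s_j^2$. Therefore
$$m_1=\frac{\mathbb E\,F(\boldsymbol Z/\boldsymbol s^2)}{\mathcal B(\boldsymbol u)}\prod_j\Gamma(a_j)\,b_j^{-a_j}.$$
Dividing by $m_0$ and substituting $b_j=a_js_j^2$ and $b_+=a_+s_p^2$ gives (3).

For (4), apply Stirling's formula $\Gamma(x)x^{-x}=\sqrt{2\pi/x}\;e^{-x}(1+O(1/x))$ to the middle factor of (3). The exponentials cancel because $\sum_ja_j=a_+$. Each $Z_j$ has mean $1$ and variance $1/a_j$, so Lemma 2 below gives $\mathbb E\,F(\boldsymbol Z/\boldsymbol s^2)=F(1/\boldsymbol s^2)+O(1/a_{\min})$, uniformly on compact sets. On such sets $F$ is bounded away from zero, so the error is also a relative error. ∎

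**Lemma 2 (Averaging).** Let $g$ be bounded and twice continuously differentiable on $(0,\infty)^d$. Let $Z_1,\dots,Z_d$ be positive random variables with mean $1$ and variance at most $1/m$. Then $\mathbb E\,g(\boldsymbol\tau\boldsymbol Z)=g(\boldsymbol\tau)+O(1/m)$, uniformly for $\boldsymbol\tau$ in compact subsets of $(0,\infty)^d$. ⋄

*Proof.* Given a compact set, there is an $M$ such that, for all $\boldsymbol\tau$ in it and all $\boldsymbol z\in(0,\infty)^d$,
$$\Big|g(\boldsymbol\tau\boldsymbol z)-g(\boldsymbol\tau)-\sum_j\tau_j\,\partial_jg(\boldsymbol\tau)\,(z_j-1)\Big|\le M\|\boldsymbol z-\boldsymbol1\|^2.$$
For $\|\boldsymbol z-\boldsymbol1\|\le\frac12$ this is Taylor's theorem. For the other $\boldsymbol z$ it holds because $g$ is bounded and the sum is $O(\|\boldsymbol z-\boldsymbol1\|)$. Now put $\boldsymbol z=\boldsymbol Z$ and take expectations. The sum has mean zero, and the right side has mean at most $Md/m$. ∎

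## Appendix B. Proofs of the Properties

### B.1 Finite-Sample Properties

*Proof of Theorem 3.1.* For the first part, permute the $\vartheta_j$ in (2) along with the groups. The symmetric Dirichlet law is unchanged.

For the second part, suppose that only $a_k$ is nonzero. Then the factor multiplying $\pi$ in (2) is $\vartheta_k^{-a_k}\vartheta_k^{a_k}=1$. The case $a_+=0$ holds by convention.

For the third part, $b_+/\langle\boldsymbol b,\boldsymbol\vartheta\rangle\to1/\vartheta_K$, so Fatou's lemma gives
$$\liminf\mathrm{BF}_{10}\ge\frac1{\mathcal B(\boldsymbol u)}\int\vartheta_K^{\,u_K-(a_+-a_K)-1}\prod_{j<K}\vartheta_j^{a_j+u_j-1}\,d\boldsymbol\vartheta.$$
This integral diverges at $\vartheta_K=0$, because $u_K\le\frac12\le a_+-a_K$. ∎

### B.2 Model Selection Consistency

*Proof of Theorem 3.2.* Neither $\mathrm{BF}_{10}$ nor $\Lambda$ changes when all data are rescaled by a common factor, so we take $\sigma_K^2=1$. The $s_j^2$ are independent, with $s_j^2\sim\gamma_j\chi^2_{2a_j}/(2a_j)$. By the central limit theorem,
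$$W_j=\sqrt{a_j}\,(s_j^2/\gamma_j-1)\quad\text{satisfies}\quad\boldsymbol W\overset{d}{\to}\mathcal N(\boldsymbol0,I_K).$$
In particular, $\boldsymbol s^2=\boldsymbol\gamma+O_P(n^{-1/2})$. Also $a_j=c_jn/2+O(1)$, so $q_j:=a_j/a_+=c_j/c_++O(1/n)$.

**The expansion.** With probability tending to one, $\boldsymbol s^2$ lies in a fixed compact neighborhood of $\boldsymbol\gamma$, where (4) holds uniformly. Replacing $a_j$ by $c_jn/2$ in the square root and $F(1/\boldsymbol s^2)$ by $F(1/\boldsymbol\gamma)$ costs a factor $1+O_P(n^{-1/2})$. Hence
$$\mathrm{BF}_{10}=C_0\,n^{\frac{1-K}{2}}\exp\big(\Lambda+O_P(n^{-1/2})\big),$$
which is (5).

**Under the alternative.** Strict concavity of the logarithm gives $\Delta>0$. The quantity
$$\Lambda/a_+=\log\sum_jq_js_j^2-\sum_jq_j\log s_j^2$$
is a smooth function of $(\boldsymbol q,\boldsymbol s^2)$, and its value at $(\boldsymbol c/c_+,\boldsymbol\gamma)$ is $\Delta/c_+$. Therefore
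$$\Lambda=a_+\big(\Delta/c_++O_P(n^{-1/2})\big)=\tfrac n2\Delta+O_P(n^{1/2}).$$
With (5), this proves (a).

**Under the null.** Let $\phi(x)=x-1-\log x$. Since $\sum_ja_j(s_j^2-1)=a_+(s_p^2-1)$, we have the identity
$$\Lambda=\sum_ja_j\,\phi(s_j^2)-a_+\,\phi(s_p^2).\tag{6}$$
Near $1$ we have $2\phi(x)=(x-1)^2+O(|x-1|^3)$. Moreover, $\boldsymbol\gamma=\boldsymbol1$ gives $\sqrt{a_+}\,(s_p^2-1)=\sum_j\sqrt{q_j}\,W_j$. Hence
$$2\Lambda=\sum_jW_j^2-\Big(\sum_j\sqrt{q_j}\,W_j\Big)^2+O_P(n^{-1/2}).$$
The unit vector $(\sqrt{q_j})_j$ converges. The right side thus tends in distribution to the squared length of a standard normal vector projected onto a hyperplane, which is $\chi^2_{K-1}$. Setting $\boldsymbol\gamma=\boldsymbol1$ in $\Delta$ and $C_0$, and using (5), proves (b). ∎

**Example (very unequal sample sizes).** Let $K=3$, $\sigma_1^2\ne\sigma_2^2=\sigma_3^2=1$, $n_1=m$, and $n_2=n_3=\lceil e^{m^2}\rceil$. Identity (6) holds for all data, and $\phi\ge0$, so $\Lambda\le\sum_ja_j\phi(s_j^2)=O_P(m)$. On the other hand, $\log(a_+/\prod_ja_j)=-m^2+O(\log m)$. By (4), $\mathrm{BF}_{10}\to0$ in probability as $m\to\infty$, although the null is false.

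### B.3 Limit and Across-Sample Consistency

*Proof of Theorem 3.3.* For fixed $\boldsymbol\vartheta$, use $\tau_K$ instead of $t$ as the variable of integration in (1). Since $dt/t=d\tau_K/\tau_K$,
$$m_i=\int_0^\infty g_i(\tau_K)\,\tau_K^{a_K}e^{-b_K\tau_K}\,\frac{d\tau_K}{\tau_K}\quad(i=0,1),\qquad\text{so}\qquad\mathrm{BF}_{10}=\frac{\mathbb E\,g_1(Z_K/s_K^2)}{\mathbb E\,g_0(Z_K/s_K^2)}.$$
Both $g_i$ are positive and bounded, because $f_*$ is. Each is a power of $t$ times a Laplace transform that is finite on $(0,\infty)$, so both are smooth, and hence so is $L$.

Lemma 2 with $d=1$ gives $\mathrm{BF}_{10}=L(s_K^2)+O(1/n_K)$, uniformly for $s_K^2$ in a compact neighborhood of $\sigma_0^2$. The remaining assertions follow from the delta method, since $\sqrt{n_K}\,(s_K^2-\sigma_0^2)\overset{d}{\to}\mathcal N(0,2\sigma_0^4)$ for normal data. ∎
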